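# Direct Asymptotics for Additive Functional Gradients

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We revisit the theorem of Müller & Yao (2010) on functional gradients in additive regression. It asserts that local quadratic derivative estimates based on estimated principal component scores are asymptotically normal, and that the resulting derivative operator is consistent. We derive both conclusions from one identity for the normal equations, using a change of variable and a contraction inequality. The original conditions on the design, the kernel and the predictor process, including independent scores, are retained. The original statement omits regularity conditions, and we show by example that neither conclusion follows from its printed assumptions alone. We add local smoothness of the score densities and component functions, moment and continuity conditions on the response, and the usual bandwidth range. For consistency we also restrict the growth of the number of components.

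*Some key words:* Contraction inequality; Functional derivative; Generated covariate; Local polynomial; Principal component.

## 1. INTRODUCTION

When a scalar response depends additively on independent principal component scores of a random curve, each additive component is a one-dimensional regression function (Müller & Yao, 2008). Müller & Yao (2010) used this fact to estimate functional gradients by differentiating one-dimensional smoothers, as an alternative to the fully nonparametric method of Hall et al. (2009). The theoretical difficulty is that the scores must be estimated, and every estimated score depends on the whole sample.

Their sketched proof compares the estimator with an oracle that knows the true scores. It expands the difference in each entry of the normal equations, bounds the pieces by adapting Müller & Yao (2008), and applies the theory of Fan & Gijbels (1996) to the oracle. With bandwidth $h$ and score errors of order $\eta\ge n^{-1/2}$, such termwise bounds control the slope only to order $\eta/h^2$. This exceeds the standard error $(nh^3)^{-1/2}$, so a complete proof must use cancellation.

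Estimated scores have also been studied for kernel regression (Biau & Mas, 2010) and smooth backfitting (Han et al., 2018; Jeon & Van Bever, 2022). Closest in method is Mammen et al. (2012), on local linear regression with generated covariates. From that work we take the device of confining the first-stage estimate to a small nonrandom set, over which centred sums are controlled uniformly. Their expansion requires entropy bounds, exponential moments, a twice differentiable kernel and covariate errors smaller than the bandwidth.

These requirements can be avoided here, because an estimated score is a linear index of the smoothed curve. For a fixed index vector, a change of variable gives the mean of each kernel sum. The contraction inequality of Ledoux & Talagrand (1991) shows that the centred sum hardly depends on that vector. The normal equations can then be solved directly, with no oracle and no expansion of the weights. Beyond elementary facts, we use only Weyl's eigenvalue inequality, symmetrization and Lyapunov's central limit theorem.

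The theorem cannot be proved exactly as printed. We prove both of its conclusions after adding the regularity conditions (A4) and, for consistency, the growth condition (A5). Section 4 shows that some such additions are unavoidable.

## 2. ADDITIVE FUNCTIONAL DERIVATIVES

Let $X$ be a random function on a compact interval $\mathcal T$, with mean $\mu$ and covariance operator $G$. Write $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_1,\phi_2,\ldots$ for the eigenvalues and orthonormal eigenfunctions of $G$. The model is
$$
X=\mu+\sum_k\xi_k\phi_k,\qquad E(Y\mid X)=\mu_Y+\sum_k f_k(\xi_k),\qquad Ef_k(\xi_k)=0. \tag{1}
$$
At a function $x\in L^2(\mathcal T)$ with scores $z_k$, the derivative operator is
$$
\Omega^{(1)}_x(u)=\sum_k f_k'(z_k)\langle u,\phi_k\rangle. \tag{2}
$$
We write $p_k$ for the density of $\xi_k$, and put $\sigma_k^2(z)=\operatorname{var}(Y\mid\xi_k=z)$ and $\delta_k=\min_{j\le k}(\lambda_j-\lambda_{j+1})$.

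## 3. ESTIMATION AND ASYMPTOTICS

For $n$ independent copies of $(X,Y)$, one observes $Y_i$ and $X_i(t_{ij})+\epsilon_{ij}$ at fixed times $t_{ij}$, $j=1,\ldots,n_i$. The errors are centred, independent and identically distributed, and independent of the $(X_i,Y_i)$. Local linear smoothing with kernel $\kappa$ and bandwidth $b_i$ gives curves $\hat X_i$. Let $\hat\mu$ and $\hat G$ be their sample mean and covariance, and let $(\hat\lambda_k,\hat\phi_k)$ be the eigenpairs of $\hat G$, with $\langle\hat\phi_k,\phi_k\rangle\ge0$. The integral estimates of the scores are $\hat\xi_{ik}=\langle\hat X_i-\hat\mu,\hat\phi_k\rangle$.

Put $P(u)=(1,u,u^2)^T$ and $\hat u_i=(\hat\xi_{ik}-z)/h_k$, and let $\hat\beta=(\hat\beta_0,\hat\beta_1,\hat\beta_2)^T$ minimize
$$
\sum_{i=1}^n\kappa(\hat u_i)\{Y_i-\bar Y-\beta^TP(\hat u_i)\}^2. \tag{3}
$$
With $K=K(n)\to\infty$, the estimates are
$$
\hat f_k'(z)=\hat\beta_1/h_k,\qquad \hat\Omega_x^{(1)}(u)=\sum_{k\le K}\hat f_k'(z_k)\langle u,\phi_k\rangle. \tag{4}
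$$
The assumptions are listed in the Appendix, where (A1)–(A3) are those of Müller & Yao (2010). Let $\tau_j(\kappa^\ell)=\int u^j\kappa^\ell(u)\,du$.

**THEOREM 1.** *Assume (A1) and (A2).*

*(a) If $\lambda_1,\ldots,\lambda_k$ are simple and (A4) holds at $(k,z)$, then*
$$
(nh_k^3)^{1/2}\left\{\hat f_k'(z)-f_k'(z)-\frac{\tau_4(\kappa)f_k'''(z)h_k^2}{6\tau_2(\kappa)}\right\}\xrightarrow{D}N\left\{0,\frac{\tau_2(\kappa^2)\sigma_k^2(z)}{\tau_2^2(\kappa)p_k(z)}\right\}. \tag{5}
$$

*(b) If (A3) holds and (A4) holds at all $(k,z)$, then at every $x\in L^2(\mathcal T)$ for which (A5) holds,*
$$
\sup_{\|u\|=1}|\hat\Omega_x^{(1)}(u)-\Omega_x^{(1)}(u)|\xrightarrow{p}0. \tag{6}
$$
*This remains true if $\hat\phi_k$ replaces $\phi_k$ in (4).*

As in the original statement, the kernel need only be Lipschitz, the predictor needs only fourth moments, and $n^\alpha$ measurements per curve suffice for any $\alpha>5/7$.

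## 4. EXAMPLES AND COUNTEREXAMPLES

Condition (A5) provides uniformity over $k\le K$. For simple eigenvalues and fixed $K$ it follows from (A4), so it holds whenever $K$ grows slowly enough. In the following case it adds nothing to the other assumptions.

**PROPOSITION 1.** *Let $X$ be Gaussian, with $\sum_k\lambda_k^{1/2}<\infty$ and $\delta_k\ge c\lambda_k^q$ for some $c,q>0$, and let $h_k\asymp n^{-1/7}$ uniformly in $k$. Then the other assumptions of Theorem 1(b) imply (A5) at every $x$.*

In general, neither the smoothness of $p_k$ nor (A5) can be omitted, even for bandwidths of the optimal order.

**PROPOSITION 2.** *Let $h_k=n^{-1/7}$ for all $k$.*

*(a) There is a model with simple positive eigenvalues in which (5) fails, although (A1), (A2) and (A4) hold except that $p_k$ is only Lipschitz.*

*(b) There is a model with simple eigenvalues, satisfying (A1)–(A3) and satisfying (A4) at all $(k,z)$, in which (6) fails at $x=\mu$.*

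We do not claim that (A4) and (A5) are the weakest possible additions.

## APPENDIX

### A1. Notation and assumptions

**(A1)** Each $f_k'$ is Lipschitz with constant $L_k$, and $\sum_kL_k^2<\infty$.

Assumption (A2) has three parts.

**(A2.1)** The scores are independent, $X''$ is continuous on a neighbourhood of $\mathcal T$, $\int_{\mathcal T}E\{X(t)^4+X''(t)^4\}\,dt<\infty$, and $E\epsilon_{ij}^4<\infty$.

**(A2.2)** For some $\alpha>5/7$, $\min_in_i\ge m\ge cn^\alpha$. Uniformly in $i$, the $t_{ij}$ divide $\mathcal T$ into intervals of length $O(1/m)$, and $b_i\asymp b=n^{-\alpha/5}$.

**(A2.3)** The kernel is a symmetric Lipschitz density supported on $[-1,1]$.

Define
$$
\theta_k(z)=\left\{|f_k'''(z)|+\frac{|f_k'(z)|}{\delta_k}\right\}h_k^2+\left\{\frac{\sigma_k(z)}{p_k^{1/2}(z)}+\frac{|f_k'(z)|}{\delta_k}\right\}(nh_k^3)^{-1/2}.
$$
The manuscript of Müller & Yao (2010) misprints the last exponent as $1/2$; its proof uses $-1/2$.

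**(A3)** For every $x\in L^2(\mathcal T)$, $\sum_{k\le K}\theta_k(z_k)\to0$ and $\sum_{k>K}|f_k'(z_k)|\to0$.

The added conditions follow. Put $\eta=n^{-2\alpha/5}+n^{-1/2}$, and note that $\eta=o(n^{-2/7})$.

**(A4)** Near $z$, $f_k$ has three and $p_k$ has two continuous derivatives, and $p_k(z)>0$. The bandwidth satisfies $nh_k^3\to\infty$ and $nh_k^7=O(1)$. The response is nonconstant, $EY^4<\infty$, and $v(x)=\operatorname{var}(Y\mid X=x)$ is continuous on $L^2(\mathcal T)$ with $v(x)\le C(1+\|x\|^2)$.

**(A5)** There are $r=r_n\in(0,1]$ with $n^{1/4}\eta/r^2\to0$ such that, for large $n$ and all $k\le K$,
$$
\max\{4h_k,(nh_k^3)^{-1}\}\le r\le\delta_k,\qquad \sup_{|t-z_k|\le r}r^j|p_k^{(j)}(t)|\le p_k(z_k)/2\quad(j=1,2).
$$

### A2. Proof of Theorem 1

We treat both parts together. In part (b), $k$ ranges over $1,\ldots,K$. In part (a), $k$ takes a single value and $z_k=z$; by (A4), the requirements of (A5) for this $k$ hold with a small constant $r$. Throughout, $n$ is large and the constants $c,C>0$ do not depend on $n$, $i$ or $k$. Adding a constant to the responses leaves the fitted slope unchanged, so we take $\mu_Y=0$ and omit $\bar Y$ from (3).

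In the Hilbert space $L^2(\mathcal T)\times\mathbb R$, put
$$
W_i=(\hat X_i-\mu,-1),\qquad \gamma_k=(\phi_k,0),\qquad \hat\gamma_k=(\hat\phi_k,\langle\hat\mu-\mu,\hat\phi_k\rangle).
$$
The $W_i$ are independent, and $\hat\xi_{ik}=\langle W_i,\hat\gamma_k\rangle$. The first lemma collects standard first-stage bounds.

**LEMMA 1.** *We have $E\|\hat X_i-X_i\|^4\le C\eta^4$, and there are nonrandom $\bar\gamma_k$ with*
$$
\|\bar\gamma_k-\gamma_k\|\le C\eta/r,\qquad \max_k\|\hat\gamma_k-\bar\gamma_k\|=O_p(n^{-1/2}/r).
$$

*Proof.* Fix $t\in\mathcal T$ and let $u_j=(t_{ij}-t)/b_i$. The kernel is bounded below on some interval $I\subset(0,1)$ and on $-I$. One of these lies within the range of the $u_j$, and its first and last thirds each contain at least $cmb$ of them. Hence $\Lambda=\sum_j\kappa(u_j)(1,u_j)^T(1,u_j)$ has smallest eigenvalue at least $cmb$. The squared local linear weights therefore sum to at most $C(\Lambda^{-1})_{11}\le C/(mb)\le C\eta^2$, and the smoothed noise at $t$ has fourth moment at most $C\eta^4$.

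For the bias, subtract from $X_i$ its tangent at $t$, which the smoother reproduces. Let $d(t)$ be the integral of $|X_i''|$ over $\mathcal T\cap[t-b_i,t+b_i]$. On this window the remainder is bounded by $b_id(t)$ and its derivative by $d(t)$. A least squares line passes through the weighted centroid, and its slope is a weighted average of chord slopes. So the bias is at most $2b_id(t)$. Since $\|d\|\le2b_i\|X_i''\|$, the first claim follows.

Put $\bar\mu=E\hat\mu$ and $\bar G=n^{-1}\sum_iE(\hat X_i\otimes\hat X_i)-\bar\mu\otimes\bar\mu$. With the Hilbert–Schmidt norm for operators, the first claim and the variance formula for independent averages give
$$
\|\bar\mu-\mu\|+\|\bar G-G\|\le C\eta,\qquad \|\hat\mu-\bar\mu\|+\|\hat G-\bar G\|=O_p(n^{-1/2}).
$$
We now use the argument of Davis & Kahan (1970). If $(\bar\lambda_k,\bar\phi_k)$ are the eigenpairs of $\bar G$, Weyl's inequality $|\bar\lambda_k-\lambda_k|\le\|\bar G-G\|$ gives
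$$
r\|\bar\phi_k-\langle\bar\phi_k,\phi_k\rangle\phi_k\|\le\|(G-\lambda_k)\bar\phi_k\|\le2\|\bar G-G\|.
$$
Thus $\|\bar\phi_k-\phi_k\|\le C\eta/r$ for the appropriate sign. The gaps around $\bar\lambda_k$ exceed $r/2$, so likewise $\|\hat\phi_k-\bar\phi_k\|\le C\|\hat G-\bar G\|/r$. All signs agree with probability tending to one, because $\eta/r\to0$. Take $\bar\gamma_k=(\bar\phi_k,\langle\bar\mu-\mu,\bar\phi_k\rangle)$. $\square$

Let $B_k$ be the ball with centre $\bar\gamma_k$ and radius $Mn^{-1/2}/r$; constants may now depend on $M$. For $\gamma\in B_k$,
$$
|\langle W_i,\gamma\rangle-\xi_{ik}|\le C\Delta_i/r,\qquad \Delta_i=\|\hat X_i-X_i\|+\eta\|W_i\|,\qquad E\Delta_i^4\le C\eta^4. \tag{7}
$$
In particular, $\max_i\Delta_i=O_p(n^{1/4}\eta)=o_p(r^2)$. We may therefore work on the event that $\hat\gamma_k\in B_k$ and $|\hat\xi_{ik}-\xi_{ik}|\le r/4$ for all $i,k$, whose probability is arbitrarily close to one for large $M$ and $n$.

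We now suppress $k$, except in the function $p_k$, and write $z=z_k$, $p=p_k(z)$ and $J=[z-r,z+r]$. On $J$ we have $1/2\le p_k/p\le3/2$ and $|f|+|f'|+|f''|\le C$. In part (b) the latter bound is uniform in $k$ by (A1) and (A3), since $Ef(\xi)=0$ gives $|f(z)|\le|zf'(z)|+L(z^2+\lambda)/2$.

Choose a smooth $\chi$ with values in $[0,1]$, supported in $J$ and equal to one on $[z-r/2,z+r/2]$, with $|\chi^{(j)}|\le Cr^{-j}$ for $j\le2$. On our event, $\chi(\xi_i)=1$ whenever $\kappa(\hat u_i)\ne0$. Every entry of the normal equations is thus the value at $\hat\gamma$ of a sum
$$
Q(\gamma)=\frac1{nhp}\sum_i\chi(\xi_i)Z_i\,\psi\{u_i(\gamma)\},\qquad u_i(\gamma)=\frac{\langle W_i,\gamma\rangle-z}{h},
$$
where $Z_i=1$ or $Z_i=Y_i$, and $\psi(u)=u^j\kappa(u)$ with $0\le j\le4$. Write $Q^c(\gamma)=Q(\gamma)-EQ(\gamma)$. Expectations are always taken at fixed $\gamma$, before $\hat\gamma$ is substituted.

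**LEMMA 2.** *For $\gamma\in B$ we have $EQ(\gamma)=\int\psi(u)g_Z(z+hu)\,du$, where $g_1$ and $g_Y$ depend on $\gamma$ but not on $\psi$. Uniformly over $B$ and on $[z-h,z+h]$,*
$$
|(g_1-p_k/p)^{(j)}|+|(g_Y-fp_k/p)^{(j)}|\le C\eta/r^{2+j}\qquad(j=0,1). \tag{8}
$$
*Moreover,*
$$
EQ^c(\bar\gamma)^2\le\frac C{nhp},\qquad E\sup_{\gamma\in B}|Q^c(\gamma)-Q^c(\bar\gamma)|\le\frac{C}{(nhp)^{1/2}(nh^3r)^{1/2}}. \tag{9}
$$

*Proof.* We first separate $\xi_i$ from the remaining randomness. Put $X_i^\circ=X_i-\xi_i\phi$ and $V_i=E(Y_i\mid X_i^\circ)$. Independence of the scores gives $E(Y_i\mid X_i)=f(\xi_i)+V_i$ and $EV_i=0$. When $\xi_i\in J$, we have $E(Z_i^2\mid X_i)\le CN_i$, where $N_i=1+V_i^2+\|X_i^\circ\|^2$ and $EN_i^2\le C$.

The smoother $A_i$ for the $i$th curve is linear, and $\phi$ is continuous because the covariance function is. Hence
$$
W_i=\xi_i(A_i\phi,0)+W_i^\circ,
$$
with $(W_i^\circ,X_i^\circ)$ independent of $\xi_i$. As $E\xi_i=0$, orthogonality gives $\lambda\|A_i\phi-\phi\|^2\le E\|\hat X_i-X_i\|^2$. Since $\lambda\ge r$, it follows that $\|A_i\phi-\phi\|\le C\eta/r$ and $E\|W_i^\circ\|^4\le C$. With $R_i=\langle W_i^\circ,\gamma\rangle$ and a nonrandom $a_i$, we obtain
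$$
\langle W_i,\gamma\rangle=a_i\xi_i+R_i,\qquad |a_i-1|+(ER_i^2)^{1/2}\le C\eta/r.
$$
The bound on $R_i$ follows from (7), again by orthogonality.

If $F$ is a random function determined by $X_i^\circ$, integration over $\xi_i$ gives
$$
E[F(\xi_i)\psi\{u_i(\gamma)\}]=\frac h{a_i}\int\psi(u)E\{(Fp_k)(t_i)\}\,du,\qquad t_i=\frac{s-R_i}{a_i},\quad s=z+hu. \tag{10}
$$
So the formula for $EQ$ holds with $g_Z(s)=n^{-1}\sum_iEH_i(t_i)/a_i$, where $H_i=\chi p_k/p$ for $Z=1$ and $H_i=(f+V_i)\chi p_k/p$ for $Z=Y$.

Now $|H_i^{(j)}|\le C(1+|V_i|)r^{-j}$ for $j\le2$, and $E(t_i-s)^2\le C\eta^2/r^2$. By the mean value theorem and the Cauchy–Schwarz inequality,
$$
E|a_i^{-1-j}H_i^{(j)}(t_i)-H_i^{(j)}(s)|\le C\eta/r^{2+j}\qquad(j=0,1).
$$
Since $EV_i=0$, this proves (8). Formula (10) with $\psi^2$ in place of $\psi$ and $F=N_i\chi^2$ bounds the second moment of each summand of $Q$ by $Chp$. This proves the first part of (9).

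For the second part, let $e_i$ be independent random signs. Suppose that $F_i(0)=0$, that $F_i$ has Lipschitz constant $\ell_i$, and that the $w_i$ are fixed vectors. The contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) takes the form
$$
E\sup_{\|y\|\le d}\Big|\sum_ie_iF_i(\langle w_i,y\rangle)\Big|\le2d\,E\Big\|\sum_ie_i\ell_iw_i\Big\|\le2d\Big(\sum_i\ell_i^2\|w_i\|^2\Big)^{1/2}. \tag{11}
$$
We recall its proof. As $y=0$ is allowed, removing the absolute value costs a factor of two. Write $U(y)$ for the sum over $i>1$. Averaging the supremum over $e_1$ gives at most
$$
\tfrac12\sup_{y,y'}\{U(y)+U(y')+\ell_1|\langle w_1,y-y'\rangle|\}.
$$
By symmetry in $y$ and $y'$, the absolute value can be dropped, and the result is the same average with $F_1(t)$ replaced by $\ell_1t$. Repeating this for each $i$ proves (11).

Symmetrization bounds the expected supremum of the absolute centred sum of independent processes by twice that of their randomly signed sum (van der Vaart & Wellner, 1996, §2.3). Apply it to $Q(\bar\gamma+y)-Q(\bar\gamma)$. Then use (11) conditionally on the data, with $w_i=W_i$, $d=Mn^{-1/2}/r$ and $\ell_i=C\chi(\xi_i)|Z_i|/h$. By independence,
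$$
E\{\chi^2(\xi_i)Z_i^2\|W_i\|^2\}\le C\operatorname{pr}(\xi_i\in J)\,E\{N_i(1+\|W_i^\circ\|^2)\}\le Crp.
$$
The resulting bound is $C(nhp)^{-1}(n^{-1/2}/r)(nrp)^{1/2}/h$, which is the one in (9). $\square$

*Proof of Theorem 1.* Write the normal equations as $S\hat\beta=T$, with entries $Q(\hat\gamma)$. Let $S^c$ and $T^c$ have the corresponding entries $Q^c(\hat\gamma)$, and take $g_1,g_Y$ at $\gamma=\hat\gamma$. Then
$$
S=\int\kappa(u)P(u)P(u)^Tg_1(z+hu)\,du+S^c.
$$
By (8), on $[z-h,z+h]$ we have $1/4\le g_1\le2$ and $|g_1'|\le C/r$. Consequently $\rho=g_Y/g_1-f$ satisfies $|\rho|\le C\eta/r^2$ and $|\rho'|\le C\eta/r^3$.

The intercept absorbs $\rho(z)$, and this is the cancellation we need. Set
$$
\beta=\{f(z)+\rho(z),\ hf'(z),\ h^2f''(z)/2\}^T.
$$
Taylor's formula gives, with $|z_u-z|\le h$,
$$
S(\hat\beta-\beta)=T^c-S^c\beta+\frac{h^3}6\int u^3\kappa(u)P(u)f'''(z_u)g_1(z+hu)\,du+O(h\eta/r^3). \tag{12}
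$$
Both parts follow from this identity. Let $S_\kappa=\int\kappa PP^T$. This matrix is positive definite, and by symmetry of $\kappa$ the middle row of its inverse is $(0,1/\tau_2(\kappa),0)$.

(a) Here $r$ and $p$ are fixed. By (8) and (9), $g_1(z+hu)\to1$ uniformly for $|u|\le1$, $\beta\to(f(z),0,0)^T$, and $S\to S_\kappa$ in probability.

Multiply (12) by $(nh)^{1/2}$. The last term tends to zero, because $(nh^3)^{1/2}\eta=O(n^{2/7})\,o(n^{-2/7})$. The other terms on the right are $O_p(1)$, by (9) and $nh^7=O(1)$. Since $nh^3\to\infty$, (9) also allows us to replace $\hat\gamma$ by $\bar\gamma$ in $S^c$ and $T^c$. Solving for the middle coordinate shows that the left side of (5) equals
$$
\frac{(nh)^{-1/2}}{\tau_2(\kappa)p}\sum_i(\zeta_i-E\zeta_i)+o_p(1),\qquad \zeta_i=\chi(\xi_i)\{Y_i-f(z)\}\,u_i(\bar\gamma)\,\kappa\{u_i(\bar\gamma)\}.
$$
The $\zeta_i$ are independent. By (10), $E\zeta_i=O(h)$ and
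$$
\frac{E\zeta_i^2}h=\frac1{a_i}\int u^2\kappa^2(u)\,E\Big((\chi^2p_k)(t_i)\big[\{f(t_i)-f(z)+V_i\}^2+v(X_i^\circ+t_i\phi)\big]\Big)du.
$$
Uniformly in $i$, $t_i\to z$ in probability. The variable inside the expectation is at most $CN_i$, and the law of $X_i^\circ$ does not depend on $i$ or $n$. Hence $E\zeta_i^2/h\to\tau_2(\kappa^2)p\,\sigma^2(z)$ uniformly in $i$. Finally, $(nh)^{-2}\sum_iE\zeta_i^4\le C/(nh^2)\to0$, and Lyapunov's theorem gives (5).

(b) We restore the index $k$. In
$$
\sigma_k^2(z_k)=\operatorname{var}E(Y\mid X)-\operatorname{var}f_k(\xi_k)+Ev\{X+(z_k-\xi_k)\phi_k\},
$$
the middle terms are summable and $z_k-\xi_k\to0$ almost surely. Fatou's lemma gives $\liminf_k\sigma_k^2(z_k)\ge\operatorname{var}Y>0$. Therefore (A3), together with (A4) for finitely many initial $k$, implies $\sum_{k\le K}\{nh_k^3p_k(z_k)\}^{-1/2}\to0$.

Let $D_k$ be the sum of $\sup_{B_k}|Q^c|$ over the entries of $S$ and $T$. By (9) and $nh_k^3r\ge1$, we have $ED_k\le C\{nh_kp_k(z_k)\}^{-1/2}$. Thus $\sum_{k\le K}D_k/h_k\to0$ in probability. In particular, with probability tending to one, $S-S_\kappa/8$ is positive definite for all $k\le K$. Then (12) gives
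$$
\sum_{k\le K}|\hat f_k'(z_k)-f_k'(z_k)|\le C\sum_{k\le K}\left\{\frac{D_k}{h_k}+h_k^2|f_k'''(z_k^*)|\right\}+\frac{CK\eta}{r^3}, \tag{13}
$$
where $z_k^*$ maximizes $|f_k'''|$ on $[z_k-\lambda_k,z_k+\lambda_k]$; here we used $h_k\le r\le\lambda_k$.

The sequence $(z_k^*)$ is square summable and does not depend on $n$, so (A3) applies to it. Also $Kr\le K\delta_K\le\lambda_1$ and $n^{1/2}\eta\ge1$, whence
$$
K\eta/r^3\le\lambda_1(n^{1/4}\eta/r^2)^2\to0.
$$
So (13) tends to zero in probability. The supremum in (6) is at most the left side of (13) plus $\sum_{k>K}|f_k'(z_k)|$, which proves (6). Using $\hat\phi_k$ in (4) adds at most $\sum_{k\le K}|f_k'(z_k)|\,\|\hat\phi_k-\phi_k\|=O_p(K\eta/r)=o_p(1)$ to this bound. $\square$

### A3. Proofs of Propositions 1 and 2

These proofs are not needed for Theorem 1.

*Proof of Proposition 1.* Apply (A3) with $z_k=\lambda_k^{1/4}$. As $\sigma_K(z_K)$ stays away from zero,
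$$
np_K(z_K)=n(2\pi\lambda_K)^{-1/2}\exp(-\lambda_K^{-1/2}/2)\to\infty.
$$
Hence $1/\lambda_K=O(\log^2n)$, and $1/\delta_K$ is bounded by a power of $\log n$.

Now fix any $x$ and take $r=c'\delta_K$. We have $r\le c'\lambda_k$ for $k\le K$, $p_k'/p_k=-t/\lambda_k$ and $p_k''/p_k=t^2/\lambda_k^2-1/\lambda_k$. The scores of $x$ are bounded, so the density bounds in (A5) hold for small $c'$. The other requirements hold because $1/r$ is bounded by a power of $\log n$. $\square$

*Proof of Proposition 2.* Take $\mathcal T=[0,1]$, $t_{ij}=j/n$ for $j\le n$, no measurement error, $b_i=b=n^{-1/5}$, and a kernel with $\kappa(0)>0$. Let $\mu=0$, and let $\phi_j$ be the normalized Legendre polynomial of degree $j-1$ on $[0,1]$. Let $Y=\xi_1\sim N(0,1)$, so that $f_j=0$ for $j\ge2$. The common smoother $A$ satisfies $A\phi_1=\phi_1=1$, and Taylor's formula gives
$$
\int A\phi_j=\tfrac12\tau_2(\kappa)b^2\int\phi_j''+o(b^2)\qquad(j\ge2).
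$$
For odd $k\ge3$, $\int\phi_k''=2\phi_k'(1)\ne0$.

Fix such a $k$, and suppose first that $X=\sum_{j\le k}\xi_j\phi_j$ with $1=\lambda_1>\cdots>\lambda_k>0$. Then $\hat\xi_{ik}=c_0+\sum_{j=1}^kc_j\xi_{ij}$, where $c_j=\langle A\phi_j,\hat\phi_k\rangle$ for $j\ge1$. By Lemma 1, $c_0,\ldots,c_{k-1}$ and $c_k-1$ are $O_p(b^2)$. Taking the inner product of $\hat G\hat\phi_k=\hat\lambda_k\hat\phi_k$ with $\phi_1$ gives
$$
\hat\lambda_kc_1=\sum_{j=1}^k\lambda_jc_j\int A\phi_j+O_p(n^{-1/2})=c_1+\lambda_k\int A\phi_k+o_p(b^2).
$$
Therefore
$$
c_1/b^2\xrightarrow{p}c^*\ne0. \tag{14}
$$
Smoothing thus mixes a small multiple of the response into the $k$th estimated score.

(a) Take $k=3$ and $z=0$, with $\xi_2$ normal and $\xi_3$ Laplace. The proofs of (9) and (10) use no derivatives of $p_k$, so they still apply. With $H=\chi p_3/p$ and the $c_j$ held fixed,
$$
g_Y(s)=c_3^{-1}E[\xi_1H\{(s-c_0-c_1\xi_1-c_2\xi_2)/c_3\}].
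$$
This expectation vanishes if the term $c_1\xi_1$ is deleted. As $H$ is Lipschitz, $g_Y(hu)/c_1$ is bounded. Since $b^2=o(h)$, dominated convergence shows that it tends in probability to $(2/\lambda_3)^{1/2}\operatorname{sign}(u)$ for $u\ne0$.

Also $S\to S_\kappa$ in probability, and $T^c=O_p(n^{-3/7})=o_p(b^2)$. By (14), $\hat\beta_1/b^2$ has a nonzero limit in probability. Hence $(nh^3)^{1/2}|\hat f_3'(0)|$ grows like $n^{1/35}$, although $f_3=0$, and (5) fails.

(b) Still in the finite model, let $\xi_k$ be standard normal with probability $\pi_k\in(0,1)$ and zero otherwise. We claim that $|\hat f_k'(0)|\to\infty$ in probability.

Define $S$ and $T=(T_0,T_1,T_2)^T$ without the factors $\chi$ and $p$, and put $\nu=b^2/h^2\to0$. Replacing estimated by true scores changes each entry by $O_p(\nu)$. With true scores, $T=O_p(n^{-1/2}/h)=o_p(\nu)$. Also with true scores, $S$ is a fixed positive multiple of $S_\kappa$, plus $o_p(1)$, plus a nonnegative term in its upper left entry. Hence $\hat\beta=O_p(\nu)$, and the middle normal equation reads $c\hat\beta_1=T_1+o_p(\nu)$ for some $c>0$.

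By (7), all score errors are $O_p(n^{1/4}b^2)=o_p(h)$. Among subjects with $\xi_{ik}\ne0$, only those with $|\xi_{ik}|\le2h$ therefore affect $T_1$. They form a fraction $O_p(h)$ of the sample and contribute $O_p(n^{-1/2}/h+h\nu)=o_p(\nu)$. For subjects with $\xi_{ik}=0$, use $u\kappa(u)=\kappa(0)u+O(u^2)$. This gives
$$
T_1=\kappa(0)(1-\pi_k)c_1/h^2+o_p(\nu).
$$
By (14), $|\hat f_k'(0)|$ grows like $b^2/h^3=n^{1/35}$, proving the claim.

Now let $\xi_k$ have the mixture law $\pi_kN(0,1)+(1-\pi_k)N(0,s_k^2)$ for every $k\ge2$. We choose $\pi_k$, a sample size $\mathsf n_k$, and $s_k>0$ in that order, successively for $k=2,3,\ldots$. Keep $\pi_k$ and $s_k$ so small that the $\lambda_k$ decrease strictly and $(E\xi_k^4)^{1/4}\|\phi_k\|_{C^2[-1,2]}\le2^{-k}$. This ensures (A2.1). Choose $\mathsf n_k>\mathsf n_{k-1}$ with
$$
\mathsf n_k^{-2/7}\sum_{j=2}^k\pi_j^{-1/2}\le1/k.
$$
For odd $k$, the claim allows a further requirement. In the finite model with $s_k=0$, at sample size $\mathsf n_k$, the event
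$$
\{\hat\lambda_k\text{ is simple},\ S\text{ is invertible},\ |\hat f_k'(0)|>2\}
$$
is to have probability above $1/2$. This event is open in the finite-dimensional space of observations. Its probability therefore stays above $1/2$ if $s_k$ and all later $\pi_j,s_j$ are small enough, and we impose this on the subsequent choices.

Put $K(n)=k$ for $\mathsf n_k\le n<\mathsf n_{k+1}$. All densities are smooth and positive, and (A1), (A2) and (A4) hold. The scores of any $x$ are bounded, so $\theta_1(z_1)=O(n^{-2/7})$ and $\theta_j(z_j)\le C\pi_j^{-1/2}n^{-2/7}$ for $j\ge2$. Thus (A3) holds as well. Yet at $x=\mu$ and $n=\mathsf n_k$ with $k$ odd, the direction $u=\phi_k$ shows that the supremum in (6) exceeds $2$ with probability above $1/2$. $\square$
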